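\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eb}{\bar\epsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Learning-rate dependent forgetting of the initial wiring in a Hebbian network of phase oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when a network of $N$ Kuramoto oscillators with Hebbian couplings forgets the wiring it started with. The frequencies are Gaussian, the initial phases are independent and uniform, and the initial wiring is any bounded symmetric matrix with convergent normalized spectrum. As $N\to\infty$ the critical learning rate is $2\Lambda/\ln N$, where $\Lambda$ is an explicit function of the frequency spread and the top eigenvalue of the wiring. Below this rate the wiring produces macroscopic order. Above it, for bounded learning rates and a phase noise that vanishes not too quickly with $N$, the entire infinite history of the phases has relative entropy $o(N)$ with respect to that of a network started without connections. All clusters then come in equal antiphase pairs, at all times. Without noise we prove the same threshold on times of order $\ln^2N$, and forgetting at all times when learning is sufficiently fast. For strong uniform wiring, strong learning enhancement and no noise, we also show that a learning rate sufficiently far below the threshold yields a permanent single cluster. The size-independent critical rate $2\sigma/\pi$ proposed by Niyogi and English therefore does not hold for large networks.
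\end{abstract}

\maketitle

\section{Introduction}

Populations of rhythmically active cells can synchronize spontaneously, and the Kuramoto model of coupled phase oscillators is the standard description of this effect \cite{Kuramoto}. In the nervous system the couplings are themselves shaped by activity \cite{Hebb}. A developing network thus has two sources of structure: the wiring it starts with, and the wiring it learns from its own activity. It is natural to ask which of the two determines the outcome.

Niyogi and English \cite{NE} raised this question for the Hebbian Kuramoto model of Seliger, Young and Tsimring \cite{Seliger}. Starting from uniform positive couplings and random phases, they observed one cluster for slow learning and two antiphase clusters for fast learning. In the second case the outcome did not appear to depend on the initial couplings. A comparison of time scales led them to the critical rate $\epsilon_c=2\sigma/\pi$, where $\sigma$ is the spread of the intrinsic frequencies. This value agreed with simulations of 250 oscillators.

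Adaptive networks have since been studied widely \cite{Review}. There are rigorous results on phase locking and on the stability of locked and clustered states \cite{HaNohPark,Bronski,Berner,Yoon}, and an approximate continuum theory of slow adaptation \cite{Cestnik}. Mean-field limits have been proved on fixed time intervals \cite{GKX,Throm,Cabrera}. These results do not say which state is selected from random phases. The mean-field solution with uniform initial phases keeps uniform phases forever, so the selection is made by finite-size fluctuations on times that diverge with $N$. To show that the wiring is forgotten one must also follow the network through a nonlinear evolution for which no description is available.

We address this by comparing the network with a \emph{blank} one, started with no connections, whose law has an exact symmetry at all times. For Gaussian frequencies, uniform initial phases and bounded symmetric initial couplings with convergent spectrum, we find that the critical rate is $2\Lambda/\ln N$. The constant $\Lambda$ is given in Eq.~\eqref{Lambda} and does not depend on the strength of the Hebbian term. Below the threshold the initial wiring creates macroscopic order. Above it, for bounded learning rates and weak but not too weak noise, the wiring is forgotten for all time, whatever the network goes on to do. Without noise we obtain the threshold on times of order $\ln^2N$, and forgetting for all time when learning is sufficiently fast.

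Several ingredients have known origins. The Volterra equation for perturbations of incoherence goes back to Ref.~\cite{SMM}, and the role of the top eigenvalue on static graphs to Ref.~\cite{ChibaMedvedev}. Escape times of order $\ln N$ were derived heuristically for oscillators in Ref.~\cite{Taylor}, and the failure of mean-field limits on this scale was studied rigorously for Vlasov systems in Ref.~\cite{HKN}. The phase-flip symmetry of the Hebbian rule is a familiar tool for locked states (see, e.g., Ref.~\cite{Yoon}). We also adapt the Jacobian comparison behind the absolute continuity of stable foliations \cite{AnosovSinai}, Neishtadt's iteration in analytic norms \cite{Neishtadt}, the M\"obius reduction \cite{OA,MMS}, and the trapping of a majority of oscillators \cite{HaRyoo}.

Section~\ref{sec:model} sets up the model and defines the critical rate. Section~\ref{sec:fast} treats fast learning, and Sec.~\ref{sec:slow} establishes the threshold for slow learning. Section~\ref{sec:self} extends it to infinite times, and Sec.~\ref{sec:cons} treats the consolidation of a single cluster. Section~\ref{sec:concl} summarizes and lists what remains open.

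\section{The Model}\label{sec:model}

We consider
\begin{align}
d\phi_i&=\Big[\omega_i+\frac1N\sum_{j=1}^NK_{ij}\sin(\phi_j-\phi_i)\Big]dt+\sqrt{2D}\,dB_i,&\phi_i(0)&=\theta_i,\label{phase}\\
\dot K_{ij}&=\epsilon\,[\alpha\cos(\phi_i-\phi_j)-K_{ij}],&K_{ij}(0)&=J_{ij}.\label{learn}
\end{align}
The $\theta_i$ are uniform on the circle, the $\omega_i$ have the centered Gaussian density $g$ of variance $\sigma^2$, and the $B_i$ are standard Brownian motions. All are independent. The learning enhancement $\alpha>0$ and the spread $\sigma>0$ are fixed. The learning rate $\epsilon>0$ and the noise $D\ge0$ may depend on $N$, and we always assume $D\to0$. The case $D=0$ is the model of Ref.~\cite{NE}.

The initial wiring $J$ is a deterministic symmetric matrix with $|J_{ij}|\le M$, where $M$ is fixed. Put $W=J/N$ and $L=\max(\alpha,M)$. In asymptotic statements we assume that, for each fixed $k$, the $k$th largest eigenvalue of $W$ converges. This always holds along a subsequence. The limit of the largest eigenvalue is called $\kappa$.

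For vectors we write $\av x=N^{-1}\sum_ix_i$ and $\|x\|^2=\av{|x|^2}$. Products and functions of vectors are taken entrywise. Note that $\|Wx\|_\infty\le M\av{|x|}\le M\|x\|$. The order induced by the initial wiring is measured by
\begin{equation}
\rho(t)=\|We^{i\phi(t)}\|.
\end{equation}
For uniform wiring $J_{ij}=K_0>0$ we have $\kappa=K_0$ and $\rho=K_0r$, where $r=|\av{e^{i\phi}}|$ is the one-cluster order parameter. We abbreviate $\nu=N^{-1/2}$. Positive constants $C$ and $\delta$ do not depend on $N$ or on time, and may change from line to line.

Let $a(t)=e^{-\epsilon t}$ and $m(t)=\epsilon e^{-\epsilon t}$. Equation~\eqref{learn} gives $K=aJ+H$, where $H_{ij}=\alpha\,m*\cos(\phi_i-\phi_j)$ and the convolution in time runs over $[0,t]$. Hence
\begin{align}
d\phi&=\big[\omega+a\im(e^{-i\phi}We^{i\phi})+F[\phi]\big]dt+\sqrt{2D}\,dB,\label{memory}\\
F[\phi](t)&=\frac\alpha2\sum_\pm\int_0^tm(t-s)\im\big(\overline{p^\pm}\av{p^\pm}\big)\,ds,\qquad p^\pm(t,s)=e^{i(\phi(t)\pm\phi(s))}.\label{F}
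\end{align}
For two paths at distance $d(t)=\|\phi(t)-\tilde\phi(t)\|$ we have
\begin{equation}\label{crudeLip}
\|F[\phi]-F[\tilde\phi]\|\le2\alpha\,(d+m*d).
\end{equation}

The blank network $\phi^0$ is the solution with $J=0$ and the same $\theta,\omega,B$. Throughout the paper we use
\[
u=e^{i\phi^0},\qquad b^0=Wu,\qquad b=We^{i\phi},\qquad\eta=\phi-\phi^0,\qquad V(t)=\int_0^t\|\dot\eta\|\,ds .
\]
The noise cancels in $\eta$, and $\|b-b^0\|_\infty\le MV$.

Adding $\pi$ to the whole path of one oscillator leaves $p^\pm$, and hence $F$, unchanged. Write $\theta_j=\hat\theta_j+\pi n_j$ with $\hat\theta_j\in[0,\pi)$, and put $s_j=(-1)^{n_j}$. Then
\begin{equation}\label{signs}
u_j(t)=s_j\hat u_j(t)\qquad\text{for all }t\ge0,
\end{equation}
where the $s_j$ are independent fair signs, independent of $(\hat u,\omega,B)$. In particular $\E\|b^0(t)\|^2\le M^2\nu^2$. Equations~\eqref{memory} and \eqref{crudeLip} give $\dot V\le\|b^0\|+5LV$, and therefore
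\begin{equation}\label{crude}
(\E\rho(t)^2)^{1/2}\le M\nu e^{5Lt}.
\end{equation}

We measure forgetting by relative entropy. Let $\mathcal I_t$ be the relative entropy of the law of $\phi(t)$ on the torus with respect to that of $\phi^0(t)$. Let $\mathcal I\ge\sup_t\mathcal I_t$ be the same quantity for the complete histories on $[0,\infty)$.

\begin{lemma}\label{lem:ent}
Let $\xi\in[-1,1]^N$ be deterministic, and let $f$ satisfy $|f|\le1$ and $f(x+\pi)=-f(x)$. For every $t\ge0$,
\begin{equation}\label{ent}
\E|\av{\xi f(\phi(t))}|^2\le\frac{4(\mathcal I_t+1)}N,\qquad\E\rho(t)^2\le\frac{4M^2(\mathcal I_t+1)}N .
\end{equation}
\end{lemma}

\emph{Proof.} By Eq.~\eqref{signs}, $X=\sqrt N\av{\xi f(\phi^0(t))}$ is conditionally a sum of plane vectors with independent signs, and its covariance has trace at most one. Writing $e^{|X|^2/4}$ as a Gaussian average of linear exponentials gives $\E e^{|X|^2/4}\le\sqrt2$. The first bound follows from the entropy inequality $\E\,h(\phi(t))\le\mathcal I_t+\ln\E\,e^{h(\phi^0(t))}$. Apply it to the rows of $J/M$ to get the second.\done

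Suppose that $\sup_t\mathcal I_t=o(N)$. Then $r$ and every other odd harmonic of the phase distribution tend to zero in mean square, uniformly in time. Any cluster is therefore matched by an antiphase cluster of the same size. The learned couplings also become uncorrelated with the initial ones, because $|N^{-2}\sum_{ij}J_{ij}K_{ij}|\le M^2a+\alpha\,m*\rho$.

To define the critical rate, let $G(t)=e^{-\sigma^2t^2/2}$ and $\hat G(x)=\int_0^\infty e^{-xt}G(t)\,dt$. Kuramoto's critical coupling is $K_c=2/\hat G(0)=\sqrt{8/\pi}\,\sigma$. For $k>K_c$ let $\lambda(k)>0$ solve $k\hat G(\lambda)=2$, and put $\lambda(k)=0$ otherwise. This is the growth rate of perturbations of incoherence at fixed coupling $k$. We define
\begin{equation}\label{Lambda}
\Lambda=\Lambda(\kappa)=\int_0^\infty\lambda(\kappa e^{-\tau})\,d\tau=\int_0^{\lambda(\kappa)}\ln\frac{\kappa\hat G(x)}2\,dx,\qquad\epsilon_c=\frac{2\Lambda}{\ln N}.
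\end{equation}
The reason for this choice is that the fading wiring should amplify a fluctuation of size $N^{-1/2}$ by a total factor $e^{\Lambda/\epsilon}$. For the parameters of Ref.~\cite{NE}, namely $\sigma=0.1$, $K_0=0.75$ and $N=250$, Eq.~\eqref{Lambda} gives $\Lambda\approx0.22$ and $\epsilon_c\approx0.08$. The transition was reported near $0.064$. The formula is asymptotic, so this comparison is only indicative.

\section{Fast Learning}\label{sec:fast}

When learning is fast, the deterministic network forgets its wiring regardless of its long-time behavior.

\begin{theorem}\label{thm:fast}
Let $D=0$ and $\epsilon\ge24\max(\alpha,M)$. There is an absolute constant $C$ such that $\sup_{t\ge0}\mathcal I_t\le C\sqrt N$ for every $N$. The bound also holds for any fixed vector of intrinsic frequencies.
\end{theorem}

\emph{Proof.} By convexity of relative entropy we may fix $\omega$. For a matrix $c$ put $(\mathcal L[c]x)_i=N^{-1}\sum_jc_{ij}(x_j-x_i)$, and let $|c|$ be the root mean square of its entries. We use the normalized Frobenius norm $\|A\|_F^2=N^{-1}\tr A^TA$. Then
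\begin{equation}\label{Lap}
\|\mathcal L[c]\|_{\rm op}\le2\max|c_{ij}|,\qquad\|\mathcal L[c]\|_F\le\|N^{-1}c\mathbf 1\|+\nu|c|\le2|c|,\qquad|\tr A|\le N\|A\|_F.
\end{equation}

We first show that $\theta\mapsto\phi(t)$ is a diffeomorphism. Let $X=\partial\phi/\partial\theta$, $\Xi=\dot XX^{-1}$, $U(s,t)=X(s)X(t)^{-1}$ and $\Delta_{ij}=\phi_j-\phi_i$. With entrywise products inside $\mathcal L$, the variational equation reads
\begin{equation}\label{Xi}
\Xi(t)=\mathcal L[K(t)\cos\Delta(t)]-\alpha\int_0^tm(t-s)\,\mathcal L[\sin\Delta(t)\sin\Delta(s)]\,U(s,t)\,ds .
\end{equation}
As long as $\|\Xi\|_{\rm op}\le\epsilon/2$, the matrix $X$ stays invertible and $\|U(s,t)\|_{\rm op}\le e^{\epsilon(t-s)/2}$. Equation~\eqref{Xi} then gives $\|\Xi\|_{\rm op}\le2L+4\alpha\le\epsilon/4$. By continuity these bounds hold for all time. So $\theta\mapsto\phi(t)$ is a local diffeomorphism of the torus homotopic to the identity, hence a diffeomorphism. The density of $\phi(T)$ at the endpoint of a trajectory is $(2\pi)^{-N}\exp(-\int_0^T\tr\Xi\,dt)$. The same is true of the blank network.

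Fix $T$ and $\theta$. Let $\tilde\phi$ be the blank trajectory with the same \emph{final} phases, $\tilde\phi(T)=\phi(T)$, and mark its quantities with a tilde. Then
\begin{equation}\label{IT}
\mathcal I_T\le N\,\E\int_0^T\Gamma\,dt,\qquad\Gamma=\|\Xi-\tilde\Xi\|_F .
\end{equation}
Put $d=\|\phi-\tilde\phi\|$ and $R=\int_0^\infty e^{-\epsilon t/2}\rho\,dt$. By Eq.~\eqref{crudeLip}, $d(t)\le\int_t^T[a\rho+2\alpha(d+m*d)]\,ds$. Multiplying by $e^{\epsilon t/2}$ and integrating,
\[
\int_0^Te^{\epsilon t/2}d\,dt\le\frac2\epsilon\Big(R+6\alpha\int_0^Te^{\epsilon t/2}d\,dt\Big),\qquad\text{so}\qquad\int_0^Td\,dt\le\frac{4R}\epsilon .
\]
Now subtract the two versions of Eq.~\eqref{Xi}. The row averages of $J\cos\Delta$ form the vector $\re(e^{-i\phi}b)$, so the term containing $J$ has Frobenius norm at most $a(\rho+M\nu)$. Duhamel's formula gives $\|U(s,t)-\tilde U(s,t)\|_F\le e^{\epsilon(t-s)/2}\int_s^t\Gamma$. Using Eq.~\eqref{Lap} for the other terms,
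\[
\Gamma(t)\le a(\rho+M\nu)+8\alpha\int_0^t\epsilon e^{-\epsilon(t-s)/2}[d(t)+d(s)]\,ds+4\alpha\int_0^te^{-\epsilon(t-s)/2}\Gamma(s)\,ds .
\]
We integrate over $[0,T]$ and absorb the last term, since $8\alpha/\epsilon\le1/3$. This yields $\int_0^T\Gamma\le C(R+\nu)$. By Eq.~\eqref{crude}, $\E R\le M\nu/(\epsilon/2-5L)\le\nu$, and Eq.~\eqref{IT} completes the proof.\done

By Lemma~\ref{lem:ent}, $\E r(t)^2\le CN^{-1/2}$ for all $t$. By Fatou's lemma, the probability that $r$ stays above a level $x>0$ from some time on is at most $Cx^{-2}N^{-1/2}$.

\section{Slow Learning}\label{sec:slow}

In this section $\epsilon\to0$, and $D=0$ is allowed. We write $\lambda_t=\lambda(\kappa e^{-\epsilon t})$. An event has \emph{overwhelming probability} if its complement has probability $O(N^{-p})$ for every $p$.

\begin{theorem}\label{thm:slow}
Let $\epsilon\to0$ and $D\to0$.

(a) Suppose that $\epsilon\ln N\ge c_0>2\Lambda$. There is $\delta>0$, depending only on $\alpha,\sigma,M,\kappa,c_0$, such that with overwhelming probability
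\[
\|\phi(t)-\phi^0(t)\|+\rho(t)\le N^{-\delta}\qquad\text{for all }t\le\delta\epsilon^{-2}.
\]

(b) Suppose that $\epsilon\ln N\to c\in[0,2\Lambda)$, and define $t_*$ by $\int_0^{t_*}\lambda_s\,ds=\frac12\ln N$. There is $\rho_0>0$, independent of $N$, such that the first time $T$ with $\rho(T)\ge\rho_0$ satisfies $T/t_*\to1$ in probability.
\end{theorem}

For $\epsilon$ of order $1/\ln N$, the window in (a) has length of order $\ln^2N$. By its end the initial wiring has decayed to a negative power of $N$.

The main difficulty is that $\alpha$ is not small, so Eq.~\eqref{crudeLip} allows the Hebbian term to change growth rates at order one. We first build a very accurate incoherent solution, and show that near it the effective Lipschitz constant of $F$ is only of order
\[
\eb=\epsilon+1/\ln N .
\]
For a single oscillator with data $(\theta,\omega,B)$ and a real function $v(t,\omega,B)$, put
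\[
\Phi(t)=\theta+\omega t+\sqrt{2D}B(t)+\int_0^tv\,ds,\qquad P^\pm(t,s)=e^{i(\Phi(t)\pm\Phi(s))},
\]
\[
\mathcal Tv(t)=\frac\alpha2\int_0^tm(t-s)\im\big(\overline{P^-}\,\E P^-\big)\,ds .
\]
Since $v$ does not depend on $\theta$, we have $\E P^+=0$.

\begin{lemma}\label{lem:approx}
For small $\epsilon$ there is $v$ such that, for all $\omega$, $B$ and $t\ge y\ge0$,
\[
|v|\le C\epsilon,\qquad|\mathcal Tv-v|\le e^{-\delta/\epsilon},\qquad|\E P^-(t,t-y)-G(y)|\le C(\epsilon+D)e^{-y/4}.
\]
\end{lemma}

\emph{Proof.} Consider functions $v=\int e^{i\omega x}\hat v(x,t,B)\,dx$. Call an even function $\chi$ a majorant of $v$ if $|\hat v(x,t,B)|\le\chi(x)$ for all $t$ and $B$. Let $[v]_\ell$ be the infimum of $\int e^{\ell|x|}\chi\,dx$ over majorants, so that $\sup|v|\le[v]_0$. In this proof, convolutions are over the real line. Expand
\[
P^-(t,t-y)=e^{i\omega y}\,e^{i\sqrt{2D}(B(t)-B(t-y))}\sum_{k\ge0}\frac1{k!}\Big(i\int_{t-y}^tv\,ds\Big)^k .
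\]
The Brownian factor has modulus one and does not depend on $\omega$. The $k$th summand has the majorant $y^k\chi^{*k}/k!$, where $\chi^{*0}$ is the Dirac mass. Averaging over $\omega$ first, the $j$th term of $\E P^-$ is at most $y^j(G*\chi^{*j})(y)/j!$ in modulus.

Insert both series into $\mathcal Tv$, and let $0<h\le\ell\le1$. We use $m\le\epsilon$ and $y^ne^{-hy}\le n!\,h^{-n}$. The $(k,j)$ term has $[\,\cdot\,]_{\ell-h}$ norm at most
\[
\frac{\alpha\epsilon}2\Big(\int e^{\ell|x|}\chi\Big)^k\int_0^\infty e^{(\ell-h)y}\frac{y^{k+j}}{k!\,j!}(G*\chi^{*j})(y)\,dy\le C_0\epsilon\binom{k+j}k\Big(\frac1h\int e^{\ell|x|}\chi\Big)^{k+j},
\]
where $C_0=\frac\alpha2\int e^{|x|}G\,dx$. Each term is multilinear in $v$. Hence, if $[v]_\ell,[w]_\ell\le R$,
\[
[\mathcal Tv]_{\ell-h}\le C_0\epsilon\sum_{n\ge0}\Big(\frac{2R}h\Big)^n,\qquad[\mathcal Tv-\mathcal Tw]_{\ell-h}\le\frac{2C_0\epsilon}h\sum_{n\ge1}n\Big(\frac{2R}h\Big)^{n-1}[v-w]_\ell .
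\]
Take $R=2C_0\epsilon$ and $h=16C_0\epsilon$. The right sides are then at most $R$ and $\frac12[v-w]_\ell$. The iterates $v_0=0$, $v_{n+1}=\mathcal Tv_n$ therefore satisfy $[v_n]_{1-nh}\le R$ and $[v_{n+1}-v_n]_{1-(n+1)h}\le2^{-n}R$. Choosing $v=v_n$ with $n=\lfloor1/(2h)\rfloor$ gives the first two claims.

The term $j=0$ of $\E P^-$ is $G(y)e^{-Dy}$. Since $[v]_{1/2}\le R$, the other terms sum to at most $Ce^{-y/2}(e^{Ry}-1)$. This gives the third claim.\done

From now on $\Phi$ and $P^\pm$ denote the vectors of independent copies built from $(\theta_j,\omega_j,B_j)$. With overwhelming probability, for all $s,t\le\eb^{-2}$ and all $i,k$,
\begin{equation}\label{sample}
|\av{P^\pm}-\E P^\pm|\le N^{-1/3},\qquad\Big|\frac1N\sum_jJ_{ij}J_{jk}(P_j^\pm-\E P^\pm)\Big|\le N^{-1/3}.
\end{equation}
Indeed, Hoeffding's inequality and a union bound apply on a time grid of mesh $N^{-3}$. With overwhelming probability no phase moves by more than $C/N$ within a grid cell. We work on this event, and use the same grid argument again below.

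\begin{lemma}\label{lem:lip}
Let $t\le\eb^{-2}$. Let $\psi,\tilde\psi$ be paths within distance $d$ of $\Phi$ in the norm $\|\cdot\|$ throughout $[0,t]$. Suppose that $x=\psi-\tilde\psi$ is absolutely continuous and $x(0)=0$. Then
\[
\|F[\psi](t)-F[\tilde\psi](t)\|\le C(\eb+d)\int_0^t\|\dot x\|\,ds .
\]
Moreover, there is $\delta_0>0$ such that $\|\phi^0(t)-\Phi(t)\|\le\eb^2$ for all $t\le\delta_0\eb^{-2}$.
\end{lemma}

\emph{Proof.} Put $x^\pm=x(t)\pm x(s)$ and $V_x=\int_0^t\|\dot x\|$. At any point of the segment from $\tilde\psi$ to $\psi$, the derivative of $F$ in the direction $x$ is
\[
\frac\alpha2\sum_\pm\int_0^tm(t-s)\re\big(\overline{p^\pm}\av{p^\pm x^\pm}-x^\pm\overline{p^\pm}\av{p^\pm}\big)\,ds,
\]
and $\|p^\pm-P^\pm\|\le2d$. By Lemma~\ref{lem:approx} and Eq.~\eqref{sample},
\begin{equation}\label{decor}
|\av{P^\pm(t,s)}|\le Ce^{-|t-s|/4}+N^{-1/3}.
\end{equation}
So the second term contributes at most $C(\eb+d)V_x$. In the first term we replace $p^\pm$ by $P^\pm$, at a cost of $CdV_x$.

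Define $\mathcal R:\mathbb C^N\to L^2(0,t)$ by $(\mathcal Ry)(s)=\sqrt{m(t-s)}\,\av{P^\pm(t,s)y}$. The kernel of $\mathcal R\mathcal R^*$ has modulus $\sqrt{m(t-s)m(t-s')}\,|\av{P^-(s,s')}|$. Schur's test and Eq.~\eqref{decor} give $\|\mathcal R\|^2\le C\epsilon+N^{-1/3}\le C\eb$. Now $x^\pm=\int_0^t\chi_{s'}(s)\dot x(s')\,ds'$ with $\chi_{s'}(s)=1\pm\mathbf 1_{s'<s}$. Therefore
\[
\Big\|\int_0^tm(t-s)\,\overline{P^\pm}\av{P^\pm x^\pm}\,ds\Big\|=\Big\|\int_0^t\mathcal R^*\chi_{s'}\mathcal R\,\dot x(s')\,ds'\Big\|\le C\eb V_x ,
\]
which proves the first claim.

The path $\Phi$ solves the blank equation with an error of at most $e^{-\delta/\epsilon}+\alpha N^{-1/3}\le e^{-\delta'/\eb}$, for some $\delta'>0$. For $x=\phi^0-\Phi$ we obtain $\dot V_x\le C\eb V_x+e^{-\delta'/\eb}$ as long as $V_x\le\eb$. Gronwall's inequality gives the second claim when $C\delta_0<\delta'$.\done

We now derive an equation for $b$ on the window $t\le\delta_0\eb^{-2}$. Fix $\beta>0$ and let
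\[
S=\eb\,\nu\ln N+\sup_te^{-\beta t}\|b^0(t)\|,
\]
with the supremum over this window. In the next two lemmas, $o(1)$ denotes a deterministic quantity that tends to zero uniformly in time.

\begin{lemma}\label{lem:field}
With overwhelming probability, throughout the window, $\|b^0\|_\infty\le C\nu\ln N$ and
\begin{align}
\dot V&\le a\|b\|+C(\eb+V)V,\label{Vdot}\\
b&=b^0+\tfrac12G*(aWb)+q,\label{volterra}\\
\|q(t)\|&\le(o(1)+CV(t))\Big(V(t)+\int_0^tV\,ds\Big)+o(1)Se^{\beta t}.\label{q}
\end{align}
The constants $C$ do not depend on $\beta$. Also $S\ge\nu$, and $S/\nu$ is bounded in probability if $\epsilon\ln N$ is bounded.
\end{lemma}

\emph{Proof.} The bound on $b^0$ follows from Eq.~\eqref{signs} and Hoeffding's inequality. Thus $\|b\|_\infty\le MV+\eb$, and Lemma~\ref{lem:lip} gives
\[
\dot\eta=a\im(\bar ub)+O\big((\eb+V)V\big)
\]
in the norm $\|\cdot\|$. This proves Eq.~\eqref{Vdot}. Next, $b=b^0+iW(u\eta)+O(V^2)$. Let $p^\pm$ refer to the blank network. Inserting the integral of $\dot\eta$,
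\[
b(t)=b^0(t)+\frac12\int_0^ta(s)W\big[p^-(t,s)b(s)-p^+(t,s)\overline{b(s)}\big]ds+O\Big(V^2+(\eb+V)\int_0^tV\Big).
\]
Put $Q^\pm=W\operatorname{diag}(p^\pm-\E P^\pm)W$. By Eq.~\eqref{sample} and Lemma~\ref{lem:lip}, its entries are at most $C\eb^2/N$. The matrices $Q^\pm$ do not depend on the signs $s_j$. Hoeffding's inequality in these signs therefore bounds $\|Q^-u(s)\|$ and $\|Q^+\bar u(s)\|$ by $C\eb^2\nu\ln N$. Hence
\[
\|Q^-e^{i\phi(s)}\|+\|Q^+e^{-i\phi(s)}\|\le C\eb S+C\eb^2V(s).
\]
This lets us replace $p^\pm$ by $\E P^\pm$ within the error \eqref{q}. By Lemma~\ref{lem:approx}, replacing $\E P^-$ by $G$ costs $o(1)\sup_{s\le t}\|b(s)\|\le o(1)(MV+Se^{\beta t})$. This proves Eqs.~\eqref{volterra} and \eqref{q}.

Finally, $du=(i\omega+iF[\phi^0]-D)u\,dt+i\sqrt{2D}\,u\,dB$, and the coefficient of $u\,dt$ is independent of the signs. Apply $W$, and use Doob's inequality for the martingale part. This gives $\E\sup_{s\le t}\|b^0(s)\|^2\le C\nu^2(1+t)^2$. Together with $\eb\ln N=1+\epsilon\ln N$, it yields the claims on $S$.\done

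Given a weight $\mathcal E(t)=\exp\int_0^t\mu_s\,ds$, we write $\tn x_t=\sup_{s\le t}\|x(s)\|/\mathcal E(s)$.

\begin{lemma}\label{lem:volt}
Let $0\le k\le M$. Suppose that $\mu_t$ is nonincreasing and $\mu_t\ge\lambda(ka(t))+\beta$ on the interval considered. Let $\Pi'$ be a spectral projection of $W$ on whose range $W\le k+o(1)$. If $x=y+\frac12G*(aWx)$, then for large $N$
\[
\int_0^ta\|\Pi'x\|\,ds\le C_\beta\,\mathcal E(t)\,\tn y_t .
\]
\end{lemma}

\emph{Proof.} Split $\Pi'x=x_++x_-$ according to the sign of the eigenvalues. We have $\mathcal E(s)\le\mathcal E(t)e^{-\mu_t(t-s)}$ and $a(s)=a(t)e^{\epsilon(t-s)}$, so
\[
\tfrac k2\,G*(a\mathcal E)(t)\le\tfrac12ka(t)\,\hat G\big(\lambda(ka(t))+\beta-\epsilon\big)\,\mathcal E(t).
\]
The factor multiplying $\mathcal E(t)$ is below one, uniformly in $ka(t)\in[0,M]$. Thus $\tn{x_+}_t\le C_\beta\tn y_t$, which suffices because $\int_0^t\mathcal E\le\mathcal E(t)/\beta$.

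For $x_-$, take the real part of the inner product of the equation with $ae^{-\beta t}x_-$, and integrate in time. The function $G(t)e^{-\beta|t|/2}$ is positive definite, so the convolution term is nonpositive. Hence
\[
\int_0^tae^{-\beta s}\|x_-\|^2ds\le\int_0^te^{-\beta s}\|y\|^2ds\le\beta^{-1}e^{-\beta t}\mathcal E(t)^2\tn y_t^2 .
\]
The Cauchy--Schwarz inequality finishes the proof.\done

\emph{Proof of Theorem~\ref{thm:slow}(a).} Here $\eb\le C\epsilon$. Use Lemma~\ref{lem:volt} with $\Pi'=1$, $k=\kappa$ and $\mu_t=\lambda_t+\beta$. Together with Lemma~\ref{lem:field} it gives
\[
\tn V_t\le C_\beta S+(o(1)+C_\beta V(t))\tn V_t .
\]
So $V(t)\le C_\beta\,\mathcal E(t)\,\nu\ln N$ as long as $V\le\eb$. We use this up to time $\tau_0/\epsilon$, where $\mathcal E\le e^{(\Lambda+\beta\tau_0)/\epsilon}$. Afterwards we use $\dot V\le(Ma+C\epsilon)V+Ca\nu\ln N$, which follows from Eq.~\eqref{Vdot}. For $t\le\delta\epsilon^{-2}$, and as long as $V\le\eb$, we obtain
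\[
V(t)\le C_\beta\,\frac{\nu\ln N}\epsilon\exp\Big(\frac{\Lambda+\beta\tau_0+Me^{-\tau_0}+C\delta}\epsilon\Big).
\]
Choose $\tau_0$ large, and then $\beta$ and $\delta$ small, so that the numerator in the exponent is below $c_0/2$. The right side is then at most a negative power of $N$, and $V$ never reaches $\eb$. Since $\|\eta\|\le V$ and $\rho\le MV+\|b^0\|$, the claim follows after decreasing $\delta$.\done

\emph{Proof of Theorem~\ref{thm:slow}(b).} The time $t_*$ is of order $\ln N$, and $\kappa a(t_*)\to\kappa_*$, where $\kappa_*>K_c$ is defined by
\begin{equation}\label{kstar}
\Lambda(\kappa)-\Lambda(\kappa_*)=c/2 .
\end{equation}
We work on $[0,t_{\max}]$. Here $t_{\max}/t_*$ is a constant above one, chosen so close to one that $\kappa a(t_{\max})$ stays bounded away from $K_c$ from above.

The squares of the eigenvalues of $W$ sum to at most $M^2$, so only finitely many of them tend to $\kappa$. Let $\Pi$ be the projection onto these. The others are eventually at most some $\kappa'\in[0,\kappa)$. Choose $\beta$ so small that $\lambda_t\ge\lambda(\kappa'a(t))+3\beta$, and use the weight with $\mu_t=\lambda_t-\beta$. Lemma~\ref{lem:volt} then applies to $\Pi'=1-\Pi$.

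\emph{The unstable amplitude.} Put $k_t=\kappa a(t)/2$ and
\[
w_t(x)=k_t\int_0^\infty G(x+y)e^{-\lambda_ty}\,dy,\qquad A(t)=\int_0^tw_t(t-s)\,\Pi b(s)\,ds .
\]
We have $k_t\hat G(\lambda_t)=1$, and $G(x+y)\le G(x)G(y)$ for $x,y\ge0$. Therefore
\[
w_t(0)=1,\qquad0<w_t\le G,\qquad\partial_xw_t=\lambda_tw_t-k_tG,\qquad|\partial_tw_t|\le C\epsilon G .
\]
Project Eq.~\eqref{volterra} by $\Pi$ and replace $a(s)W$ by $2k_t$. This costs $o(1)\sup_{s\le t}\|b(s)\|$. We obtain
\begin{align}
\Pi b(t)&=k_t\int_0^t(G-w_t)(t-s)\,\Pi b(s)\,ds+k_tA+\Pi b^0+q_1,\label{Pib}\\
\dot A&=\lambda_tA+\Pi b^0+q_2,\label{Adot}
\end{align}
where $q_1$ and $q_2$ obey the bound \eqref{q}. The kernel $G-w_t$ is nonnegative, and $k_t\int_0^\infty(G-w_t)e^{-\lambda_tx}dx$ is below one, uniformly in $t$. If $\beta$ is small enough, this remains true with $\lambda_t-\beta$ in place of $\lambda_t$. Equation~\eqref{Pib} then gives $\tn{\Pi b}_t\le C(\tn A_t+S+\tn{q_1}_t)$.

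Combine this with Lemma~\ref{lem:volt} and Eqs.~\eqref{Vdot} and \eqref{q}. Let $T_1$ be the first time $V$ reaches a small constant $\delta_1$, or $t_{\max}$ if that is earlier. For $t\le T_1$ the terms containing $\tn V_t$ can be absorbed, which gives the first bound below. The second follows from the definition of $A$:
\begin{equation}\label{cone}
\tn V_t\le C(\tn A_t+S),\qquad\|A(t)\|\le C\sup_{s\le t}\rho(s)\le C(V(t)+\nu\ln N).
\end{equation}
For $Z=A/\mathcal E$, Eq.~\eqref{Adot} now implies
\begin{equation}\label{Zdot}
\|\dot Z-\beta Z\|\le CS+(o(1)+CV(t))\sup_{s\le t}\|Z(s)\| .
\end{equation}
Take $\delta_1$ small and $C_1$ large, and let $t_1$ be the first time at which $\|Z\|=C_1S$. Whenever $\|Z\|$ equals its running maximum and is at least $C_1S$, Eq.~\eqref{Zdot} gives $\frac d{dt}\ln\|Z\|\ge\beta/2$. Hence this inequality holds on all of $[t_1,T_1]$.

\emph{The seed.} We claim that $t_1$ is bounded in probability. Fix $t_0\ge1$. On $[0,t_0]$ the inequality $\dot V\le\|b^0\|+5LV$ shows that $V/\nu$ is bounded in probability, so $q_2/\nu\to0$ in probability. Let $e$ be a real top eigenvector of $W$ with $\|e\|=1$. Its entries are bounded by $M/\kappa+o(1)$. By Eqs.~\eqref{Adot} and \eqref{signs}, up to an error that tends to zero in probability,
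\[
\frac{\av{eZ(t_0)}}\nu=\kappa e^{\beta t_0}X,\qquad X=\frac1{\sqrt N}\sum_js_je_j\xi_j,\qquad\xi_j=\int_0^{t_0}e^{-\lambda_0s}\hat u_j(s)\,ds .
\]
Given $\hat u$, this is a sum of bounded terms with independent signs, and its variance is $\av{e^2|\xi|^2}$. By Lemmas~\ref{lem:approx} and \ref{lem:lip} and the law of large numbers, the variance tends in probability to
\[
\int_0^{t_0}\!\!\int_0^{t_0}e^{-\lambda_0(s+s')}G(s-s')\,ds\,ds',
\]
which is bounded below uniformly in $t_0\ge1$. Apply the Berry--Esseen theorem to the real or imaginary part of $X$, whichever has the larger variance. This gives $\limsup_N\mathbb P(|X|\le x)\le Cx$, with $C$ independent of $t_0$. Since $S/\nu$ is bounded in probability, $\limsup_N\mathbb P(\|Z(t_0)\|<C_1S)\to0$ as $t_0\to\infty$. This proves the claim. It also shows that $V(t_1)\to0$ in probability, so $t_1<T_1$ with probability tending to one.

\emph{The growth.} On $[t_1,T_1]$ we have $V\le C\|A\|\le C$ by Eq.~\eqref{cone}, and $\|A\|$ grows at a rate of at least $2\beta$. Hence $\int_{t_1}^{T_1}V\le C$. Also $S/\|Z\|\le Ce^{-\beta(t-t_1)/2}$. Integrating Eq.~\eqref{Zdot} gives
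\begin{equation}\label{lnA}
\ln\|A(t)\|=-\tfrac12\ln N+\int_0^t\lambda_s\,ds+o(\ln N)
\end{equation}
in probability, uniformly on $[t_1,T_1]$. At $t_{\max}$ the right side tends to $+\infty$. So, with probability tending to one, $T_1<t_{\max}$ and $V(T_1)=\delta_1$. Then $\|A(T_1)\|\ge\delta_1/C$, and Eq.~\eqref{cone} shows that $\rho$ reaches a fixed level $\rho_0>0$ at a first time $T\le T_1$. At that time $V(T)\ge\rho_0/(2M)$. Hence $T>t_1$, and $\|A(T)\|$ is bounded above and below. Equation~\eqref{lnA} gives $T/t_*\to1$.\done

We record one more consequence. For $s\le T$, Eq.~\eqref{cone} gives $V(s)\le C\mathcal E(s)\|Z(T)\|\le C\mathcal E(s)/\mathcal E(T)$. With $\lambda_*=\lambda(\kappa_*)$, it follows that with probability tending to one
\begin{equation}\label{past}
V(s)\le Ce^{-\lambda_*(T-s)/2}\qquad\text{for all }s\le T .
\end{equation}

\section{Self-Development}\label{sec:self}

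After the window of Theorem~\ref{thm:slow}(a), learning may destabilize incoherence and build a macroscopic network of its own. In principle this process could amplify the small remnant of the initial wiring. We show that a vanishing amount of noise rules this out. The network then develops like a blank one, although we do not need to know what the blank one does.

\begin{theorem}\label{thm:all}
Let $D>0$ and $D\to0$.

(a) Suppose that $c_0/\ln N\le\epsilon\le\epsilon_{\max}$, with constants $c_0>2\Lambda$ and $\epsilon_{\max}<\infty$. Put $\ell_N=\epsilon^{-1}+\epsilon\ln N$. There is $\delta>0$, depending only on $\alpha,\sigma,M,\kappa,c_0,\epsilon_{\max}$, such that if $D\ge e^{-\delta\ell_N}$, then
\[
\mathcal I\le Ne^{-\delta\ell_N}\qquad\text{for large }N .
\]

(b) If $\epsilon\ln N\to c\in[0,2\Lambda)$, then $\liminf_N\mathcal I/N>0$.
\end{theorem}

We always have $\ell_N\ge2\sqrt{\ln N}$, so any negative power of $\ln N$ is enough noise. If $\epsilon$ is constant, or of order $1/\ln N$, a small negative power of $N$ is enough.

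\medskip
\emph{Proof.} (a) The two networks have the same law of $(\theta,\omega)$. By Eq.~\eqref{memory}, their drifts, as functionals of the path, differ by the bounded term $a\im(e^{-i\phi}b)$. Girsanov's formula on increasing time intervals gives
\begin{equation}\label{girsanov}
\mathcal I\le\frac N{4D}\int_0^\infty e^{-2\epsilon t}\,\E\rho(t)^2\,dt .
\end{equation}
For a small $\delta'>0$, Eq.~\eqref{crude} gives $\E\rho^2\le N^{-\delta'}$ for $t\le\delta'\ln N$. If $\epsilon^{-2}\ge\ln N$, Theorem~\ref{thm:slow}(a) gives the same bound for $t\le\delta'\epsilon^{-2}$. In all cases it holds for $\epsilon t\le\delta'\ell_N/2$. At later times we use $\rho\le M$. Thus
\[
\frac{\mathcal I}N\le\frac C{\epsilon D}\big(N^{-\delta'}+e^{-\delta'\ell_N}\big).
\]
Since $\epsilon^{-1}\le\ell_N\le C\ln N$ and $\ell_N\to\infty$, the right side is at most $e^{-2\delta\ell_N}/D$ for small $\delta$ and large $N$.

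(b) Cover $[0,2t_*]$ by a grid of small fixed mesh $h$, with $O(\ln N)$ points. By Chebyshev's inequality and a union bound, with probability tending to one $\phi$ moves by at most $C\sqrt h$ in the norm $\|\cdot\|$ within each cell. By Theorem~\ref{thm:slow}(b), the event $\mathcal A$ that $\rho\ge\rho_0/2$ at some grid point has probability tending to one.

For the blank network, the proof of Lemma~\ref{lem:ent} and Jensen's inequality give $\E\exp(N\|b^0(t)\|^2/4M^2)\le\sqrt2$. So under the blank law $\mathcal A$ has probability at most $e^{-\delta N}$. The entropy inequality, applied to $\delta N\mathbf 1_{\mathcal A}$, yields $\mathcal I\ge\delta N\,\mathbb P(\mathcal A)-\ln2$.\done

Under the hypotheses of part (a), Lemma~\ref{lem:ent} gives $\sup_{t\ge0}\E r(t)^2\to0$. No single cluster develops, however long one waits. The loss of the wiring is not limited to order parameters. Suppose that $J_{ij}=K_0\xi_i\xi_j$ encodes a uniformly random pattern $\xi\in\{\pm1\}^N$. By symmetry $\mathcal I$ is the same for every $\xi$, and the blank law does not depend on $\xi$. Hence the mutual information between $\xi$ and the complete record of the phases is at most $\mathcal I=o(N)$.

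\section{Consolidation}\label{sec:cons}

Below the threshold, order appears while the wiring still has the strength $\kappa_*$ of Eq.~\eqref{kstar}. If $\kappa_*$ and $\alpha$ are large enough, learning takes over from the wiring and makes the order permanent.

\begin{theorem}\label{thm:cons}
There is an absolute constant $C_*$ with the following property. Let $D=0$, $J_{ij}=K_0\ge C_*\sigma$ and $\alpha\ge C_*\sigma$. Suppose that
\[
\epsilon\ln N\to c\le2\Lambda(K_0)-2\Lambda(C_*\sigma).
\]
Then, with probability tending to one, $r(t)\ge0.97$ for all $t\ge(1+o(1))t_*$.
\end{theorem}

Since $\lambda(k)/k\to1/2$ as $k/\sigma\to\infty$, the ratio of this bound on $c$ to the threshold $2\Lambda(K_0)$ tends to one as $K_0/\sigma\to\infty$.

\medskip
\emph{Proof.} The hypothesis says that $\kappa_*\ge C_*\sigma$. For large $C_*$ this gives $\lambda_*\ge\kappa_*/4$. Let $T$ be as in Theorem~\ref{thm:slow}(b).

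\emph{The learned couplings are still small near $T$.} The matrix $H$ computed from the path $\Phi$ has mean square entry
\[
\frac{\alpha^2}2\sum_\pm\int_0^t\!\!\int_0^tm(t-s)m(t-s')\,|\av{P^\pm(s,s')}|^2\,ds\,ds'\le C\eb ,
\]
by Eq.~\eqref{decor}. At time $T$, passing from $\Phi$ to $\phi$ changes $H$ by $O(\eb)$ in root mean square, by Lemma~\ref{lem:lip} and Eq.~\eqref{past}. Also $|\dot H_{ij}|\le2\alpha\epsilon$. Hence, uniformly for $|t-T|\le\sqrt{\ln N}$, we have in probability
\begin{equation}\label{Hsmall}
\|F[\phi](t)\|\le|H(t)|\to0,\qquad K_0a(t)\to\kappa_* .
\end{equation}

\emph{The order parameter comes close to one.} Put $\gamma=10^{-5}$. We claim that, with probability tending to one, $r(t_2)>1-\gamma$ at some time $t_2$ with $|t_2-T|\le\sqrt{\ln N}$.

By the grid argument, the empirical law of $(\omega_j,\Phi_j(t))$ tends to the product of $g$ and the uniform law, uniformly for $t\le2t_*$. It suffices to argue along a subsequence on which this, Eq.~\eqref{past}, Eq.~\eqref{Hsmall} and the bound $\|\omega\|\le2\sigma$ hold almost surely for large $N$. Fix such a sample. The functions $t\mapsto\av{e^{i\phi(T+t)}}$ are uniformly Lipschitz. Let $z$ be any locally uniform limit. Then $z(0)\ne0$, and $|z(t)|\le Ce^{\lambda_*t/2}$ for $t\le0$. We must show that $|z|>1-\gamma$ at some time.

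Put $R=|z|$ and $I(t)=\kappa_*\int_{-\infty}^tR\,ds$. The flow of $\dot\varphi=\omega+\kappa_*\im(ze^{-i\varphi})$ from time $-n$ to time $t$ has Lipschitz constant at most $e^{I(t)}$, for every $n$. It acts on $e^{i\varphi}$ as a M\"obius map of the unit disc, whose average over the circle is its value at the origin. Compare $\phi_j(T+t)$ with this flow started from $\Phi_j(T-n)$. Using Eqs.~\eqref{past} and \eqref{Hsmall}, and letting first $N\to\infty$ and then $n\to\infty$, we find
\[
z=\int\zeta g\,d\omega,\qquad\partial_t\zeta=i\omega\zeta+\frac{\kappa_*}2(z-\bar z\zeta^2),\qquad|\zeta(\omega,t)|\le\min(1,I(t)).
\]
Let $y=\|\zeta-z\|_{L^2(g)}$. Since $\zeta-z$ has mean zero and $|\zeta^2-z^2|\le2|\zeta-z|$, differentiation gives
\[
\dot y\le\sigma R+\kappa_*Ry,\qquad\dot R\ge\frac{\kappa_*}2R(1-R^2-y^2)-\sigma y ,
\]
the second wherever $R>0$. The first inequality yields $y\le(\sigma/\kappa_*)(e^I-1)$.

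There is a time $t\le0$ with $R>\gamma I/8$. Otherwise $I(t)\ge I(0)e^{\gamma\kappa_*t/8}$ for all $t\le0$, which contradicts $I(t)\le Ce^{\lambda_*t/2}$. Suppose now that $R\le1-\gamma$ at all times. At a time with $R=\gamma I/8>0$ we have $I\le8/\gamma$, so $y\le C_\gamma\sigma R/\kappa_*$. For large $C_*$ it follows that
\[
\dot R\ge\kappa_*R\Big(\frac\gamma2-C_\gamma'\frac{\sigma^2}{\kappa_*^2}\Big)>\frac\gamma8\dot I .
\]
Hence $R>\gamma I/8$ persists. Then $I$ grows exponentially, which contradicts $R\le1$. This proves the claim.

\emph{The cluster is trapped.} Let $\mathcal C$ be the set of indices $i$ such that $\phi_i(t_2)$ is at distance less than $0.1$ from the mean phase, $|\omega_i|\le3\sigma$, and $N^{-1}\sum_j|H_{ij}(t_2)|\le\sigma$. By Markov's inequality and Eq.~\eqref{Hsmall}, $|\mathcal C|\ge0.99N$ with probability tending to one.

For $t\ge t_2$ put $x=e^{-\epsilon(t-t_2)}$ and $k=xK_0a(t_2)+(1-x)\alpha$, so that $k\ge C_*\sigma/2$. Let $K'_{ij}=K_{ij}(t)-xH_{ij}(t_2)$. Equation~\eqref{learn} gives $|K'_{ij}|\le k$. As long as the phases in $\mathcal C$ have diameter at most $0.2$, it also gives $K'_{ij}\ge k\cos0.2$ for $i,j\in\mathcal C$.

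Suppose that the diameter reaches $0.2$ for the first time. We have $\sin s+\sin(0.2-s)\ge\sin0.2$ for $0\le s\le0.2$. So the difference of the two extreme phases has derivative at most
\[
8\sigma+0.02k-0.99k\cos0.2\,\sin0.2\le8\sigma-0.17k .
\]
This is negative if $C_*\ge100$, a contradiction. The diameter therefore stays below $0.2$ forever, and $r\ge0.99\cos0.1-0.01>0.97$.\done

\section{Conclusion}\label{sec:concl}

For Gaussian frequencies and random initial phases, the learning rate that decides whether a large Hebbian network expresses its initial wiring is $2\Lambda/\ln N$. It depends on the wiring only through the top eigenvalue, and it does not depend on the learning enhancement. The transition discovered in Ref.~\cite{NE} is therefore real and sharp, but it moves to zero as the network grows. The dependence on $N$ is so slow that simulations with a few hundred oscillators would hardly reveal it.

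Above the threshold, under the noise condition of Theorem~\ref{thm:all}, the wiring is forgotten for all time and any clusters form in equal antiphase pairs. For sufficiently fast learning this needs no noise. Below the threshold the wiring creates order, and under the hypotheses of Theorem~\ref{thm:cons} that order becomes a permanent single cluster.

Three questions are left open. For exactly zero noise and learning rates between the threshold and $24\max(\alpha,M)$, we have proved forgetting only on a finite window that grows with $N$. We have not determined the exact range of parameters in which the order created below the threshold is permanent. Finally, above the threshold we have shown that the network develops like a blank one, but not for which parameters the blank network itself synchronizes.

\end{document}
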